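# Spectral Algorithms on Manifolds without Noise: $n$ Random Samples Are Worth $n$ Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noisy labels, a spectral algorithm built on the heat kernel of a closed $m$-dimensional manifold uses about $(\log n)^{m/2}$ eigenvalues of its $n\times n$ kernel matrix. We ask what the other eigenvalues are, and what can be learned when the labels are exact and all of them can be used. We show that $n$ random inputs behave like the first $n$ Fourier coefficients. This holds on every smooth closed manifold, without oversampling, and even if all inputs lie in a ball of radius $1/n$. Every eigenvalue of the kernel matrix, including the smallest, follows the Weyl law of the whole manifold. The ridgeless algorithm recovers the target everywhere, with the same leading constant in the exponent as the best method using $n$ arbitrary linear measurements, also in the hard learning scenario. Finally, maximum likelihood identifies the diffusion time of a regular target. Under the heat kernel prior it is asymptotically normal at the rate $n^{-1/2-2/m}$, with a covariance that depends only on $m$.

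## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be a sample with inputs on a closed Riemannian manifold $\mathcal M$ of dimension $m$ and labels $y_i=f^*(x_i)+\varepsilon_i$. A spectral algorithm estimates $f^*$ by applying a filter to the spectrum of a kernel matrix. Following McRae, Romberg and Davenport [17], Xia and Shi [24] use the heat kernel $H_t$, whose reproducing kernel Hilbert space is the diffusion space $\mathcal H_t$. For uniform inputs, $f^*\in\mathcal H_s$ and $0\le r<s\le t$, they bound the squared error in $\mathcal H_r$ by a multiple of $((\log n)^{m/2}/n)^{(s-r)/s}$. The case $s<t$ is called hard learning.

Because of the noise, their filter suppresses all but about $(\log n)^{m/2}$ eigenvalues of the matrix $K_t=[H_t(x_i,x_j)]$. We study the rest. *If the labels are exact and the whole matrix is used, how many Laplace eigenfunctions do $n$ random points resolve?* The answer is at most $n$. The usual arguments give order $n/\log n$, provided the inputs cover the manifold. We show that the answer is $(1-o(1))n$, and that covering plays no role.

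Earlier work falls into three groups.

- **Spectra of kernel matrices.** Perturbation theory compares the leading eigenvalues with those of the integral operator [3, 22], and approximation theory bounds all eigenvalues from above [2]. Neither determines the bottom of the spectrum.
- **Recovery from exact values.** Specially selected points allow interpolation from any $n$-dimensional space with a polynomial loss [5]. For independent points, the general bounds require logarithmic oversampling [10]. On $\mathcal H_s$ they give $\exp(-c(n/\log n)^{2/m})$ when the density is bounded below. The noiseless ridge regression bounds of [16] also lose logarithms in the exponent. For Sobolev classes the loss can be avoided in suitable norms, using a covering argument [11].
- **Likelihood estimation.** The parameters of the heat kernel prior are identifiable [13]. Smoothness estimation for Matérn kernels on manifolds is treated in [9]. For the Euclidean Gaussian kernel, the results of [15, 25] use regular grids.

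Let $\lambda_k$ denote the Laplace eigenvalues, so that $\lambda_k$ has order $k^{2/m}$. Our first contribution is the estimate
$$\log\hat\mu_k(K_t)=-t\lambda_k+O(k^{1/m}\log n)\qquad(1\le k\le n)$$
for all eigenvalues of the kernel matrix. It needs only a polynomially small amount of randomness in each input. At this level of generality the remainder is sharp.

Our second contribution is the exact noiseless learning curve. The worst-case squared error of the ridgeless algorithm on the unit ball of $\mathcal H_s$ is
$$\exp\big(-(\min\{s,2t\}-r)\lambda_n+O(n^{1/m}\log n)\big).\tag{1.1}$$
For $s\le 2t$ no method based on $n$ linear measurements has a better leading term. In particular, hard learning causes no Runge phenomenon.

Our third contribution concerns the unknown smoothness $s$. We show that maximum likelihood recovers it, and we find the limit law of the estimator under the heat kernel prior. To our knowledge these three results are new, already for uniform inputs.

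The reason the heat kernel permits this is a comparison of two scales. Unique continuation bounds the cost of badly placed points by $\exp(O(\sqrt{\lambda_n}\log n))$. The kernel separates frequencies on the much larger scale $\exp(t\lambda_n)$.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats the likelihood.

## 2 Preliminaries

The manifold $\mathcal M$ is smooth, closed and connected, with $m\ge1$. Let $\{\varphi_k\}$ be a real orthonormal basis of $L^2(\mathcal M,\mathrm{vol})$ consisting of Laplace eigenfunctions, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. Write $E_k=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$, and let $P_k$ be the orthogonal projection onto $E_k$, with $P_0=0$. The sharp Weyl law [7] gives
$$\lambda_k=c_{\mathcal M}k^{2/m}+O(k^{1/m}),\qquad c_{\mathcal M}=4\pi^2(\omega_m\operatorname{vol}\mathcal M)^{-2/m},\tag{2.1}$$
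where $\omega_m$ is the volume of the Euclidean unit ball. For $n\ge2$ put
$$\ell_n=n^{1/m}\log n .$$
Then $\ell_n=o(\lambda_n)$ and $\lambda_{n+1}-\lambda_n=O(\ell_n)$.

The heat kernel is $H_t(x,x')=\sum_ke^{-t\lambda_k}\varphi_k(x)\varphi_k(x')$. For $s\ge0$, the diffusion space $\mathcal H_s$ consists of the functions $f=\sum f_k\varphi_k$ with
$$\|f\|_s^2=\sum_ke^{s\lambda_k}f_k^2<\infty .$$
We write $\langle\cdot,\cdot\rangle_s$ for its inner product. The source exponent and the norm exponent of [24] are $\beta=s/t$ and $\gamma=r/t$.

For $s\ge s_0>0$ and $k\ge0$ we have
$$\sum_{j>k}e^{-s\lambda_j}\varphi_j(x)^2\le C(k+1)e^{-s\lambda_{k+1}},\tag{2.2}$$
with $C$ depending on $\mathcal M$ and $s_0$. Indeed, take $\tau=\min\{s_0,(k+1)^{-2/m}\}$. The sum is at most $e^{-(s-\tau)\lambda_{k+1}}H_\tau(x,x)$, and $H_\tau(x,x)\le C\tau^{-m/2}$. The same heat kernel bound gives $\sum_{j\le k}\varphi_j^2\le Ck$.

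Let $Sf=(f(x_1),\dots,f(x_n))$ be the sampling operator, and let $|\cdot|$ be the Euclidean norm. By (2.2) and the Cauchy–Schwarz inequality,
$$|S(f-P_kf)|\le Cn\,e^{-s\lambda_{k+1}/2}\|f\|_s\qquad(0\le k\le n).\tag{2.3}$$

Regard $S$ as an operator on $\mathcal H_t$, so that $K_t=SS^*$, and put $T=n^{-1}S^*S$. A filter is a family of nonnegative functions $g_\eta$, $\eta>0$, with
$$\mu g_\eta(\mu)\le1,\qquad \eta g_\eta(\mu)\le1,\qquad \mu^{1/2}\big(1-\mu g_\eta(\mu)\big)\le\eta^{1/2}\qquad(\mu\ge0).\tag{2.4}$$
Ridge regression, spectral cut-off and gradient flow are examples. The spectral algorithm and its ridgeless limit are
$$f_{D,\eta}=n^{-1}g_\eta(T)S^*y,\qquad I_ty=S^*K_t^{-1}y .$$
The function $I_ty$ is the interpolant of least $\mathcal H_t$ norm, and $\|I_ty\|_t^2=y^\top K_t^{-1}y$. On $\mathcal H_t$, the operator $I_tS$ is an orthogonal projection.

Fix an interval $J=[t_-,t_+]\subset(0,\infty)$. Let $(\hat\sigma_n^2,\hat t_n)$ maximize the likelihood of the model $y\sim N(0,\sigma^2K_t)$ over $(0,\infty)\times J$. Equivalently, $\hat t_n$ minimizes
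$$Q_n(t)=\log\big(n^{-1}y^\top K_t^{-1}y\big)+n^{-1}\log\det K_t,\tag{2.5}$$
and $\hat\sigma_n^2=n^{-1}y^\top K_{\hat t_n}^{-1}y$.

## 3 Main Results

**Assumption 1.** There is $A>0$ such that, for every $n\ge2$ and $i\le n$, the conditional law of $x_i$ given the other inputs has a density at most $n^A$ with respect to $\mathrm{vol}$.

No lower bound on the density is required. The assumption covers independent inputs with any bounded density, and independent uniform inputs in a ball of radius $1/n$. It also covers any deterministic design whose points are independently perturbed, uniformly within distance $n^{-10}$. Some condition is needed, since inputs on the nodal set of $\varphi_2$ cannot distinguish $\varphi_2$ from zero.

Assumption 1 is in force throughout. Constants may depend on $\mathcal M$, $A$, $J$ and $s$, but not on $n$, $k$, $r$ or $t\in J$. In Section 4.2 we define an event $\mathcal G_n$, depending only on the inputs, with
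$$\mathbb P(\mathcal G_n)\ge1-n^{-2}.$$

**Theorem 1.** *On $\mathcal G_n$, the following hold for all $t\in J$ and $1\le k\le n$.*

*(a) The matrix $K_t$ is positive definite, and its eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_n$ satisfy*
$$|\log\hat\mu_k+t\lambda_k|\le Ck^{1/m}\log n .$$

*(b) If $t'\in J$ and $t'<t$, the eigenvalues $\theta_1\le\dots\le\theta_n$ of $K_t^{-1}K_{t'}$ satisfy*
$$\lambda_k\le\frac{\log\theta_k}{t-t'}\le\lambda_k+Ck^{1/m}\log n .$$

Thus the condition number of $K_t$ is $\exp(tc_{\mathcal M}n^{2/m}+O(\ell_n))$. The constant involves the volume of $\mathcal M$, and not the volume of the sampled region. Section 5 shows that the remainder in (a) cannot be improved under Assumption 1. We do not determine its true size for uniform inputs.

**Theorem 2.** *Let $s>0$, $t\in J$ and $0\le r\le\min\{s,t\}$. On $\mathcal G_n$, the following hold for all $f^*\in\mathcal H_s$ and $\varepsilon\in\mathbb R^n$, with $y=Sf^*+\varepsilon$.*

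*(a) The ridgeless algorithm satisfies*
$$\|I_ty-f^*\|_r^2\le e^{C\ell_n}\Big(e^{-(\min\{s,2t\}-r)\lambda_n}\|f^*\|_s^2+e^{r\lambda_n}|\varepsilon|^2\Big).$$

*(b) If $s\le t$, $1\le k\le n$ and $\eta=e^{-t\lambda_k}$, every filter satisfies*
$$\|f_{D,\eta}-f^*\|_r^2\le e^{Ck^{1/m}\log n}\Big(e^{-(s-r)\lambda_k}\|f^*\|_s^2+e^{r\lambda_k}|\varepsilon|^2\Big).$$

Taking $r=1/\lambda_n$ and using Sobolev embedding, we see that the bound in (a) for $r=0$ also holds in every $C^j$ norm, with a constant depending on $j$.

Part (b) describes small noise. Let $r<s$ and $\|f^*\|_s\le1$, and suppose that $\log(1/|\varepsilon|)/(\log n)^2\to\infty$. The largest $k\le n$ with $e^{-s\lambda_k}\ge|\varepsilon|^2$ gives a squared error at most
$$\max\{|\varepsilon|^2,e^{-s\lambda_n}\}^{(s-r)/s-o(1)} .$$
So the exponent of [24] persists until the noise falls below $e^{-s\lambda_n/2}$. The theorem is not informative at a constant noise level.

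**Theorem 3.** *(a) Let $0\le r\le s$. For any $n$ linear functionals on $\mathcal H_s$ and any estimator $\hat f$ computed from their values,*
$$\sup_{\|f^*\|_s\le1}\|\hat f-f^*\|_r^2\ge e^{-(s-r)\lambda_{n+1}} .$$

*(b) Fix $t\in J$, $0\le r\le t$ and a nonzero $f^*\in\mathcal H_r$. For large $n$, with probability at least $1-n^{-3}$, every $\hat f\in\operatorname{span}\{H_t(x_i,\cdot):i\le n\}$ satisfies*
$$\|\hat f-f^*\|_r^2\ge e^{-(2t-r)\lambda_n-C\ell_n},$$
*where $C$ may also depend on $f^*$.*

Part (a) is the classical width bound. Theorems 2 and 3 together give (1.1), with probability at least $1-2n^{-2}$ for large $n$. Every spectral algorithm takes values in the span in (b). Hence all of them saturate at $s=2t$, whatever their qualification.

We turn to the smoothness itself. The *diffusion time* of $f^*$ is
$$s^*=\sup\{s:f^*\in\mathcal H_s\}=\liminf_{k\to\infty}\frac{-\log\|f^*-P_kf^*\|_0^2}{\lambda_k}.\tag{3.1}$$
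The two expressions agree because $\lambda_{k+1}/\lambda_k\to1$ and $\sum_ke^{-\delta\lambda_k}<\infty$ for all $\delta>0$. We call $f^*$ *regular* if the lower limit is a limit.

**Theorem 4.** *Let $f^*$ be fixed, with $s^*\in(t_-,t_+)$, and let $y=Sf^*$. Suppose the designs for all $n$ are defined on one probability space. Then $\liminf_n\hat t_n=s^*$ almost surely. If $f^*$ is regular, then $\hat t_n\to s^*$ almost surely.*

**Theorem 5.** *Let $f^*$ be a centered Gaussian process with covariance $\sigma_0^2H_{t_0}$, independent of the inputs, where $\sigma_0>0$ and $t_0\in(t_-,t_+)$. Let $y=Sf^*$. Then*
$$\sqrt n\begin{pmatrix}\log(\hat\sigma_n^2/\sigma_0^2)\\ \lambda_n(\hat t_n-t_0)\end{pmatrix}\Longrightarrow N\left(0,\ \frac{m+2}{2}\begin{pmatrix}m+2&m+4\\ m+4&(m+2)(m+4)/m\end{pmatrix}\right).$$

This covariance is the limiting inverse Fisher information of the experiment in which the first $n$ Fourier coefficients of $f^*$ are observed. The law of the inputs does not appear in it.

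## 4 Upper Bounds Analysis

We first show that a sum of eigenfunctions is rarely very small. We then use this to invert the sampling operator on $E_k$ with exactly $k$ points.

### 4.1 Bounding sublevel sets

We use three known facts. Let $B(x,\rho)$ be a geodesic ball in $\mathcal M$, and let $\mathbf B(x,\rho)$ be the ball in $\mathcal M\times\mathbb R$ with center $(x,0)$. There is $\rho_0\in(0,1/2]$, depending only on $\mathcal M$, for which the following hold.

**(F1)** (Spectral inequality [8, 12].) For each $\rho>0$ there is $C_\rho$ such that
$$\sup_{B(x,\rho)}|u|\ge e^{-C_\rho k^{1/m}}\|u\|_0\qquad(x\in\mathcal M,\ u\in E_k).$$

**(F2)** (Almost monotonicity of the doubling index [6]; see [14, Section 1] for this form.) Let $U\neq0$ be harmonic on $\mathcal M\times\mathbb R$, and put $N(x,\rho)=\log\big(\sup_{\mathbf B(x,2\rho)}|U|/\sup_{\mathbf B(x,\rho)}|U|\big)$. Then $N(x,\rho)\le CN(x,\rho_0)+C$ for $\rho\le\rho_0/4$.

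**(F3)** (Propagation of smallness for gradients [18, Theorem 5.1].) Let $U$ be harmonic and $\rho\le\rho_0$. If $F\subset B(x,\rho)$ has at least half the volume of $B(x,\rho)$, then
$$\sup_{\mathbf B(x,\rho)}|\nabla U|\le C\Big(\sup_{F\times\{0\}}|\nabla U|\Big)^\alpha\Big(\sup_{\mathbf B(x,2\rho)}|\nabla U|\Big)^{1-\alpha},$$
where $C$ and $\alpha\in(0,1)$ depend only on $\mathcal M$.

The theorem in [18] concerns divergence-form elliptic equations with Lipschitz coefficients in $\mathbb R^{m+1}$. It applies to sets whose $m$-dimensional Hausdorff content is bounded below. To obtain (F3), take normal coordinates and rescale by $\rho$. The ellipticity and Lipschitz constants remain uniformly bounded.

**Lemma 1.** *There are $c,C>0$ such that, for $k\ge1$, $q\ge0$ and $u\in E_k$ with $\|u\|_0=1$,*
$$\operatorname{vol}\{|u|\le e^{-qk^{1/m}}\}\le Ce^{-cq}.$$

For a single eigenfunction this is the Remez inequality of Logunov and Malinnikova [18]. Their gradient estimate was applied to sums of eigenfunctions by Burq and Moyano [4]. We include the argument because we need the dependence on the volume.

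*Proof.* Put $d=k^{1/m}$ and
$$U(x,w)=\sum_{j\le k}u_j\frac{\sinh(\sqrt{\lambda_j}\,w)}{\sqrt{\lambda_j}}\varphi_j(x),$$
where the quotient means $w$ for $j=1$. Then $U$ is harmonic, $U(x,0)=0$ and $|\nabla U(x,0)|=|u(x)|$. Moreover $|U|\le e^{Cd}$ for $|w|\le1$.

By the interior gradient estimate and (F1), $\sup_{\mathbf B(x,\rho_0)}|U|\ge e^{-Cd}$. Hence (F2) gives $N(x,\rho)\le Cd$ for $\rho\le\rho_0/4$. Put $\rho_1=\rho_0/8$. For $\rho\le\rho_1$, since $U(x,0)=0$,
$$\sup_{\mathbf B(x,2\rho)}|\nabla U|\le\frac C\rho\sup_{\mathbf B(x,4\rho)}|U|\le\frac{e^{Cd}}\rho\sup_{\mathbf B(x,\rho)}|U|\le e^{Cd}\sup_{\mathbf B(x,\rho)}|\nabla U| .$$

Write $F_\delta=\{|u|\le\delta\}$. Inserting the last bound in (F3) gives a constant $C_1$ with the following property:
$$\text{if }\rho\le\rho_1\text{ and }F_\delta\text{ fills at least half of }B(x,\rho),\text{ then }B(x,\rho)\subset F_{\delta'},\quad\delta'=e^{C_1d}\delta.\tag{4.1}$$
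By (F1) and (4.1), there is $C_2$ such that, for $\delta<e^{-C_2d}$, the set $F_\delta$ fills less than half of every ball of radius $\rho_1$.

Fix such a $\delta$. Almost every point of $F_\delta$ is a density point. By continuity in the radius, it is the center of a ball of radius less than $\rho_1$ of which $F_\delta$ fills exactly half. Vitali's lemma selects disjoint balls $B_i$ of this kind whose fivefold enlargements cover almost all of $F_\delta$. By (4.1),
$$\operatorname{vol}(F_{\delta'}\setminus F_\delta)\ge\tfrac12\sum_i\operatorname{vol}B_i\ge c\operatorname{vol}F_\delta .$$
Thus $\operatorname{vol}F_\delta\le(1+c)^{-1}\operatorname{vol}F_{\delta'}$. Starting from $\delta=e^{-qd}$, this step can be applied at least $(q-C_2)/C_1$ times. ∎

### 4.2 Bounding the inverse of the sampling operator

The next lemma uses the distance-to-a-hyperplane argument from random matrix theory [20]. For trigonometric polynomials, almost sure invertibility without oversampling appears in [1].

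**Lemma 2.** *Let $1\le k\le n$, and let $W\subset E_{k+1}$ be a deterministic subspace of dimension $k$. With probability at least $1-n^{-3}$,*
$$\|u\|_0^2\le e^{Ck^{1/m}\log n}\sum_{i=1}^ku(x_i)^2\qquad\text{for all }u\in W.\tag{4.2}$$

*Proof.* For each $i\le k$, choose $u^{(i)}\in W$ with $\|u^{(i)}\|_0=1$ that vanishes at the $k-1$ points $x_j$ with $j\le k$, $j\ne i$. The choice can be made a measurable function of those points.

Condition on all inputs except $x_i$. Assumption 1 and Lemma 1 give
$$\mathbb P\big(|u^{(i)}(x_i)|\le e^{-q(k+1)^{1/m}}\big)\le Cn^Ae^{-cq}.$$
This is at most $n^{-4}$ when $q$ is a sufficiently large multiple of $\log n$.

If none of these $k$ events occurs, the functions $u^{(i)}/u^{(i)}(x_i)$ form a Lagrange basis of $W$. Their norms are at most $e^{Ck^{1/m}\log n}$. Expanding $u$ in this basis proves (4.2). ∎

Define $\mathcal G_n$ as the event that (4.2) holds with $W=E_k$ for every $k\le n$. For the rest of this section we work on $\mathcal G_n$. We write $B_k$ for a factor $e^{Ck^{1/m}\log n}$ whose constant may change from line to line. Such a factor absorbs any fixed power of $n$.

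**Lemma 3.** *For $t\in J$, $0\le r\le t$, $k\le n$ and $h\in\mathcal H_t$,*
$$\|h\|_r\le B_ke^{r\lambda_k/2}\big(|Sh|+e^{-t\lambda_k/2}\|h\|_t\big).\tag{4.3}$$

*Proof.* We have $\|h-P_kh\|_r\le e^{-(t-r)\lambda_k/2}\|h\|_t$. By (4.2),
$$\|P_kh\|_r\le e^{r\lambda_k/2}\|P_kh\|_0\le B_ke^{r\lambda_k/2}\big(|Sh|+|S(h-P_kh)|\big).$$
Now apply (2.3). ∎

### 4.3 Proof of Theorem 1

(a) The numbers $\hat\mu_k$ are the squared singular values of $S:\mathcal H_t\to\mathbb R^n$. On $E_k$, inequality (4.2) gives $|Su|^2\ge B_k^{-1}e^{-t\lambda_k}\|u\|_t^2$. On the orthogonal complement of $E_{k-1}$, inequality (2.3) gives $|Su|^2\le Cn^2e^{-t\lambda_k}\|u\|_t^2$. The min–max principle proves the claim.

(b) For $v\in\mathbb R^n\setminus\{0\}$ put $\hat v_j=\sum_iv_i\varphi_j(x_i)$, so that $v^\top K_tv=\sum_je^{-t\lambda_j}\hat v_j^2$. With the probability weights $p_j=e^{-t\lambda_j}\hat v_j^2/v^\top K_tv$, we have
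$$\frac{v^\top K_{t'}v}{v^\top K_tv}=\sum_jp_je^{(t-t')\lambda_j}.\tag{4.4}$$
The conditions $\hat v_1=\dots=\hat v_{k-1}=0$ define a space of dimension at least $n-k+1$. On this space (4.4) is at least $e^{(t-t')\lambda_k}$, which proves the lower bound.

For the upper bound, take $v$ in the $k$-dimensional space of vectors supported on the first $k$ coordinates. The square matrix $[\varphi_j(x_i)]_{i,j\le k}$ has the same singular values as its transpose. Hence (4.2) gives
$$|v|^2\le B_k\sum_{j\le k}\hat v_j^2\le B_ke^{t\lambda_k}v^\top K_tv .$$
Let $\tau=t_-/2$. Splitting the sum at $j=k$ and using (2.2), we obtain
$$v^\top K_\tau v\le e^{(t-\tau)\lambda_k}v^\top K_tv+Cn^2e^{-\tau\lambda_k}|v|^2\le B_ke^{(t-\tau)\lambda_k}v^\top K_tv .$$
In other words, $\sum_jp_je^{(t-\tau)\lambda_j}\le B_ke^{(t-\tau)\lambda_k}$.

Apply Jensen's inequality with the exponent $(t-t')/(t-\tau)<1$. Since $t-\tau\ge t_-/2$, the quotient (4.4) is at most $\exp\big((t-t')(\lambda_k+Ck^{1/m}\log n)\big)$. The min–max principle finishes the proof. ∎

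### 4.4 Proof of Theorem 2

Part (a) combines Lemma 3 with two standard devices: Schaback's duality argument [21], and the band-limited splitting of Narcowich, Ward and Wendland [19].

(a) By Theorem 1, $\|I_tv\|_t\le B_ne^{t\lambda_n/2}|v|$ for $v\in\mathbb R^n$. Since $SI_tv=v$, Lemma 3 gives
$$\|I_tv\|_r\le B_ne^{r\lambda_n/2}|v|\qquad(0\le r\le t).\tag{4.5}$$
This accounts for the noise, so we may assume $\varepsilon=0$.

Suppose first that $t\le s\le2t$, and put $h=f^*-I_tSf^*$. Since $Sh=0$, Lemma 3 gives
$$\|h\|_{r'}\le B_ne^{-(t-r')\lambda_n/2}\|h\|_t\qquad(0\le r'\le t).\tag{4.6}$$
By orthogonality and (4.6) with $r'=2t-s$,
$$\|h\|_t^2=\langle h,f^*\rangle_t\le\|h\|_{2t-s}\|f^*\|_s\le B_ne^{-(s-t)\lambda_n/2}\|h\|_t\|f^*\|_s .$$
Using (4.6) again, with $r'=r$, we get $\|h\|_r\le B_ne^{-(s-r)\lambda_n/2}\|f^*\|_s$. The case $s>2t$ follows from $\|f^*\|_{2t}\le\|f^*\|_s$.

Suppose now that $s<t$. Write $f^*=u+u'$ with $u=P_nf^*$, so that $\|u\|_t\le e^{(t-s)\lambda_n/2}\|f^*\|_s$. The case already proved, applied to $u\in\mathcal H_t$, bounds $\|u-I_tSu\|_r$ by $B_ne^{-(s-r)\lambda_n/2}\|f^*\|_s$. The same bound holds for $\|u'\|_r$ directly, and for $\|I_tSu'\|_r$ by (2.3) and (4.5).

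(b) Put $u=P_kf^*$ and $v=y-Su$. By (2.3), $|v|\le|\varepsilon|+Cne^{-s\lambda_k/2}\|f^*\|_s$. The function $h=f_{D,\eta}-u$ equals
$$h=-\big(\mathrm{Id}-g_\eta(T)T\big)u+n^{-1}g_\eta(T)S^*v .$$
By (2.4) and functional calculus,
$$\big(n^{-1}|Sh|^2+\eta\|h\|_t^2\big)^{1/2}=\|(T+\eta)^{1/2}h\|_t\le2\eta^{1/2}\|u\|_t+2n^{-1/2}|v| .$$
Since $\eta=e^{-t\lambda_k}$ and $s\le t$, we have $\eta^{1/2}\|u\|_t\le e^{-s\lambda_k/2}\|f^*\|_s$. Lemma 3 now yields
$$\|h\|_r\le B_ke^{r\lambda_k/2}\big(e^{-s\lambda_k/2}\|f^*\|_s+|\varepsilon|\big).$$
Finally, $\|f^*-u\|_r\le e^{-(s-r)\lambda_k/2}\|f^*\|_s$. ∎

## 5 Lower Bound Analysis

*Proof of Theorem 3.* (a) Some $u\in E_{n+1}$ with $\|u\|_s=1$ is annihilated by all $n$ functionals. The targets $u$ and $-u$ produce the same data. For one of them, the squared error is at least $\|u\|_r^2\ge e^{-(s-r)\lambda_{n+1}}$.

(b) Choose $j$ with $f_j^*\ne0$, and let $n\ge j$. For $u\in E_{n+1}$ the pairing $\langle f^*,u\rangle_t$ is a finite sum, so it is defined even if $f^*\notin\mathcal H_t$. The space
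$$W=\{u\in E_{n+1}:\langle f^*,u\rangle_t=0\}$$
is deterministic and has dimension $n$.

By Lemma 2, with probability at least $1-n^{-3}$, there is $u'\in W$ with $Su'=S\varphi_j$ and $\|u'\|_0\le e^{C\ell_n}$. Then $u=\varphi_j-u'$ vanishes at every input. By the reproducing property, $\langle\hat f,u\rangle_t=0$. Therefore
$$e^{t\lambda_j}|f_j^*|=|\langle f^*-\hat f,u\rangle_t|\le\|f^*-\hat f\|_r\|u\|_{2t-r}\le\|f^*-\hat f\|_r\,e^{(2t-r)\lambda_{n+1}/2+C\ell_n}.$$
Since $\lambda_{n+1}=\lambda_n+O(\ell_n)$, the claim follows. ∎

The remainder in Theorem 1(a) is attained.

**Proposition 1.** *Let $\mathcal M=\mathbb R^m/2\pi\mathbb Z^m$, and suppose all inputs lie within distance $1/n$ of the origin. Then $\log\hat\mu_n\le-t\lambda_n-c\ell_n$ for large $n$.*

*Proof.* Choose a unit vector $v$ with $\hat v_1=\dots=\hat v_{n-1}=0$. Let $N$ be the largest integer with $N^2<\lambda_n$, so that $N$ has order $n^{1/m}$. The measure $\sum_iv_i\delta_{x_i}$ annihilates $e^{\mathrm i\xi\cdot x}$ whenever $|\xi|^2<\lambda_n$. In particular, it annihilates every polynomial of degree at most $N$ in the variables $\zeta_l=e^{\mathrm ix^{(l)}}$, $1\le l\le m$.

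For $\xi\in\mathbb Z^m$, we have $|\zeta^\xi|\le2^{\|\xi\|_1}$ on the polydisc of radius $1/2$ about $(1,\dots,1)$. By Cauchy's estimate, at each input $\zeta^\xi$ differs from its Taylor polynomial of degree $N$ by at most $C2^{\|\xi\|_1}(2/n)^{N+1}$. Hence
$$\hat\mu_n\le v^\top K_tv\le Cn(2/n)^{2N+2}\sum_{|\xi|^2\ge\lambda_n}4^{\|\xi\|_1}e^{-t|\xi|^2}\le n^{-2N}e^{-t\lambda_n+CN}.\qquad∎$$

## 6 Likelihood Analysis

By (2.1), $\lambda_k/\lambda_n=(k/n)^{2/m}+o(1)$ uniformly in $k\le n$. Put
$$\kappa_1=\int_0^1x^{2/m}\,dx=\frac m{m+2},\qquad\kappa_2=\int_0^1x^{4/m}\,dx=\frac m{m+4}.$$

### 6.1 Proof of Theorem 4

By the Borel–Cantelli lemma, $\mathcal G_n$ almost surely holds for all large $n$. All error terms below are uniform in $t\in J$. Theorem 1(a) gives
$$\frac{Q_n(t)}{\lambda_n}=\frac{\log\|I_ty\|_t^2}{\lambda_n}-\kappa_1t+o(1).\tag{6.1}$$

Take $t=s^*$ and any $s\in(0,s^*)$. Since $I_tS$ is an orthogonal projection, (2.3) and (4.5) give
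$$\|I_ty\|_t\le\|P_nf^*\|_t+\|I_tS(f^*-P_nf^*)\|_t\le e^{(s^*-s)\lambda_n/2+C\ell_n}\|f^*\|_s .$$
As $s$ is arbitrary,
$$Q_n(s^*)/\lambda_n\le-\kappa_1s^*+o(1).\tag{6.2}$$

By Theorem 2, $\|I_ty\|_t\ge\|I_ty\|_0\to\|f^*\|_0>0$. Hence $Q_n(t)/\lambda_n\ge-\kappa_1t-o(1)$ for all $t\in J$. Comparing with (6.2) gives $\liminf\hat t_n\ge s^*$.

For the other direction, fix $\delta\in(0,1)$ with $\omega:=\delta^{2/m}>\kappa_1$, and put $k=\lfloor\delta n\rfloor$. Every large $k$ arises in this way, and $\lambda_k/\lambda_n\to\omega<1$. Restrict $n$ to a subsequence along which $k$ realizes the lower limit in (3.1). If $f^*$ is regular, no restriction is needed.

For $t\ge s^*$, Theorem 2 gives $\|I_ty-f^*\|_0^2\le e^{-(s^*-o(1))\lambda_n}$. This is negligible compared with $\|f^*-P_kf^*\|_0^2=e^{-(s^*+o(1))\lambda_k}$. Therefore
$$\|I_ty\|_t^2\ge e^{t\lambda_k}\|(\mathrm{Id}-P_k)I_ty\|_0^2\ge e^{(t-s^*-o(1))\lambda_k}.$$
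By (6.1),
$$Q_n(t)/\lambda_n\ge-\kappa_1s^*+(\omega-\kappa_1)(t-s^*)-o(1)\qquad(t\ge s^*).$$
Together with (6.2), this gives $\hat t_n\to s^*$ along the subsequence. ∎

### 6.2 Proof of Theorem 5

Since $\mathbb P(\mathcal G_n)\to1$, it suffices to prove the result for an arbitrary deterministic sequence of designs in $\mathcal G_n$. Introduce the parameter $\vartheta=(a,b)$ by
$$\sigma^2=e^a\sigma_0^2,\qquad t=t_0+b/\lambda_n,$$
and set
$$z=(\sigma_0^2K_{t_0})^{-1/2}y\sim N(0,\mathrm{Id}),\qquad G(b)=K_{t_0}^{-1/2}K_tK_{t_0}^{-1/2}.$$
Up to a constant, minus twice the log-likelihood is
$$L(\vartheta)=na+\log\det G(b)+e^{-a}z^\top G(b)^{-1}z .$$

Theorem 1(b) has two consequences. First, the eigenvalues $\theta_k(b)$ of $G(b)^{-1}$ can be ordered so that
$$\log\theta_k(b)=b\big((k/n)^{2/m}+o(1)\big),\tag{6.3}$$
uniformly in $k$ and in all admissible $b$. Second, in the order of symmetric matrices,
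$$e^{-C|b-b'|}G(b)\le G(b')\le e^{C|b-b'|}G(b).\tag{6.4}$$

*Step 1: $\hat\vartheta\to0$ in probability.* The estimator $\hat b$ minimizes
$$q(b)=\log\big(n^{-1}z^\top G(b)^{-1}z\big)-n^{-1}\sum_k\log\theta_k(b),$$
and $q(0)\to0$ in probability. Consider
$$\Psi(b)=\log\int_0^1e^{b(x^{2/m}-\kappa_1)}\,dx .$$
This function is strictly convex, with $\Psi(0)=\Psi'(0)=0$. For each $b_0>0$ there is therefore $c_0>0$ such that $\Psi(b)\ge c_0|b|$ for $|b|\ge b_0$.

Let $\delta>0$. Divide $[0,1]$ into $\nu$ equal intervals, on each of which $x^{2/m}$ varies by less than $\delta/2$. Group the indices $k$ into blocks according to the interval containing $k/n$. For fixed $b$,
$$z^\top G(b)^{-1}z=\sum_k\theta_k(b)\,(z_k')^2,$$
where $z'$ is standard Gaussian. Outside an event of probability $\nu e^{-c(\delta)n}$, the sum of $(z'_k)^2$ over each block is at least $e^{-\delta}n/\nu$. In that case (6.3) gives, for large $n$,
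$$q(b)\ge\Psi(b)-\delta-2\delta|b| .$$
For small $\delta$, the right side is at least $c_0b_0/2$ whenever $|b|\ge b_0$.

By (6.4), $q$ is Lipschitz with a constant independent of $n$ and $z$. The admissible range of $b$ has length $O(\lambda_n)$. A union bound over a grid of spacing $1/n$ thus shows that $\inf_{|b|\ge b_0}q(b)\ge c_0b_0/4$ with probability tending to one. Hence $\hat b\to0$ in probability. By (6.4) again,
$$\hat a=\log(|z|^2/n)+O(|\hat b|)\to0\quad\text{in probability}.$$

*Step 2: local expansion.* Expanding $e^{-b\lambda_j/\lambda_n}$ in the series for $K_t$ gives
$$G(b)=\sum_{p\ge0}\frac{(-b)^p}{p!}R_p,\qquad R_0=\mathrm{Id},$$
with positive semidefinite matrices $R_p$. For large $n$ the value $b=-1$ is admissible, so $\sum_pR_p/p!=G(-1)\le C\,\mathrm{Id}$ by (6.4). Thus $\|R_p\|\le Cp!$.

Letting $b\to0$ in (6.3) shows that the eigenvalues of $R_1$ are $(k/n)^{2/m}+o(1)$. Consequently
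$$F_n:=\frac1n\begin{pmatrix}n&-\operatorname{tr}R_1\\-\operatorname{tr}R_1&\operatorname{tr}R_1^2\end{pmatrix}\longrightarrow F:=\begin{pmatrix}1&-\kappa_1\\-\kappa_1&\kappa_2\end{pmatrix}.$$

On a fixed small neighborhood of $\vartheta=0$ we have, in operator norm,
$$X(\vartheta):=e^{-a}G(b)^{-1}-\mathrm{Id}=-a\,\mathrm{Id}+bR_1+a^2X_1+abX_2+b^2X_3+O(|\vartheta|^3),$$
where the $X_l$ are deterministic symmetric matrices of bounded norm. Moreover,
$$L(\vartheta)-L(0)=z^\top Xz-\log\det(\mathrm{Id}+X)=\big(z^\top Xz-\operatorname{tr}X\big)+\tfrac12\operatorname{tr}X^2+O(n|\vartheta|^3).$$
We have $z^\top X_lz-\operatorname{tr}X_l=O_P(\sqrt n)$ and $|z|^2=O_P(n)$. It follows that, uniformly on this neighborhood,
$$L(\vartheta)-L(0)=\sqrt n\,\vartheta^\top Z_n+\frac n2\,\vartheta^\top F_n\vartheta+O_P\big(\sqrt n|\vartheta|^2+n|\vartheta|^3\big),\tag{6.5}$$
where
$$Z_n=n^{-1/2}\big(n-|z|^2,\ z^\top R_1z-\operatorname{tr}R_1\big)^\top .$$
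Diagonalizing $R_1$ and applying Lyapunov's central limit theorem gives $Z_n\Rightarrow N(0,2F)$.

*Step 3: conclusion.* The matrix $F$ is positive definite, since
$$\det F=\kappa_2-\kappa_1^2=\frac{4m}{(m+2)^2(m+4)} .$$
Step 1, the inequality $L(\hat\vartheta)\le L(0)$ and (6.5) give $\sqrt n\,\hat\vartheta=O_P(1)$. Comparing $\hat\vartheta$ in (6.5) with $-n^{-1/2}F_n^{-1}Z_n$ then gives
$$\sqrt n\,\hat\vartheta=-F_n^{-1}Z_n+o_P(1)\Longrightarrow N(0,2F^{-1}).$$
The matrix $2F^{-1}$ is the covariance stated in the theorem. ∎
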